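# ITERATED SPECTRALIZATION: A STRICT HIERARCHY BETWEEN FOLKLORE AND LOCAL WEISFEILER–LEMAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectralization strengthens Weisfeiler–Leman refinement by filtering the atomic types of node tuples. The resulting test, Spec $k$-FWL, is known to exceed $k$-FWL and to be bounded by local $(k+1)$-WL. Whether it attains this bound, and which homomorphism counts it determines, were left open. We answer both questions for every $k\ge2$. Spec $k$-FWL is the first level of an infinite strict hierarchy, obtained by spectralizing repeatedly, whose limit is exactly local $(k+1)$-WL. This holds for the adjacency matrix and both Laplacians, and the number of repetitions needed can be linear in the graph order. For the adjacency matrix, we determine the homomorphism expressivity of every level, including maximality. We also extend the strict bounds for higher-order spectral invariant refinement to both Laplacians.

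## 1 Introduction

Spectral features and higher-order color refinement are two standard ways to strengthen graph neural networks (GNNs). Spectralization (Anonymous, 2026) combines them by applying multivariate spectral filters to signals on node tuples. The main theorem of that work (Theorem 4.7) states that, for $k\ge2$,

$$k\text{-FWL}\prec\text{Spec }k\text{-FWL}\preceq(k+1)\text{-LWL},\qquad k\text{-LWL}\prec\text{SI }k\text{-OWL}\prec k\text{-FWL}.$$

Here FWL and LWL are the folklore and local Weisfeiler–Leman (WL) tests, and SI $k$-OWL is the spectral invariant refinement of Gai et al. (2025).

Appendix A of that work raises three questions about this theorem. Is the upper bound on Spec $k$-FWL strict? What is the homomorphism expressivity of this test? Does the second chain, proved for the adjacency matrix, hold for Laplacians?

**Our contributions.** We settle all three questions. Theorem 4.2 shows that the upper bound is strict, that repeated spectralization gives infinitely many levels below it, and that these levels together reach it. The theorem also proves the second chain for all three operators. Proposition 4.5 shows that adding finitely many substructure counts cannot close the gap.

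For the adjacency matrix, Theorem 5.2 identifies the graphs whose homomorphism counts each level determines. This also characterizes subgraph counting. For example, Spec 2-FWL counts precisely the cycles of length at most nine.

## 2 Related Works

Our starting point is Anonymous (2026), from which we take the representation of filtered atomic types by cores with attached paths, and one separating base graph. Wang et al. (2026) introduced the higher-order filters. They show that one bivariate filter can match Local 2-GNN when the spectrum is simple and the input has no vanishing Fourier coefficient. Our hierarchy concerns arbitrary graphs. Zhang et al. (2024) define homomorphism expressivity and determine it for local WL (Morris et al., 2020). Gai et al. (2025) determine it for spectral invariant GNNs and obtain a strict hierarchy in the number of refinement rounds. Each of our levels is already refined to stability.

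Our witnesses use the parity construction of Cai et al. (1992) in the form due to Fürer (2001), who applied it to long grids to bound iteration numbers. Our character expansion is a weighted counterpart of the parity analysis of Roberson (2022). Neuen (2024) proved maximality for bounded treewidth through the duality theorem of Seymour & Thomas (1993). We follow this general strategy, adapting the Menger and uncrossing arguments of Amini et al. (2009) and Mazoit (2013). A separate argument is needed because closure under minors and disjoint unions does not imply maximality (Kristjánsson, 2026).

## 3 Preliminaries

**Notations.** Fix $k\ge2$ and put $q=k+1$. Input graphs are finite, simple and nonempty. The operator $T$ is the adjacency matrix $A$, the Laplacian $L=D-A$, or $\widetilde L=D^{-1/2}LD^{-1/2}$, where $D$ is the degree matrix and $0^{-1/2}:=0$. The tuple $\mathbf v^{i\leftarrow w}$ is $\mathbf v$ with entry $i$ replaced by $w$. For a matrix $M$ and a function $f$ on tuples, put

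$$(M_if)(\mathbf v)=\sum_wM(v_i,w)f(\mathbf v^{i\leftarrow w}),\qquad (S_if)(\mathbf v)=\sum_wf(\mathbf v^{i\leftarrow w}).$$

**Spectralization.** A *label* $\Lambda$ is an isomorphism-invariant function of a graph and a $q$-tuple of its vertices. An example is the atomic type $\mathbf{atp}$, which records equalities and adjacencies. The label $\mathrm{Spec}(\Lambda)$ records the distinct eigenvalues of $T$ and the numbers

$$\big(g(T_1,\dots,T_q)\,\mathbf 1[\Lambda=c]\big)(\mathbf v)$$

for all values $c$ and all continuous $g:\mathbb R^q\to\mathbb R$.

**Refinement Algorithms.** The test $\mathrm{FWL}[\Lambda]$ starts with a constant coloring of $k$-tuples. In each round it appends to $\chi(\mathbf v)$ the multiset

$$\{\!\{(\chi(\mathbf v^{1\leftarrow w}),\dots,\chi(\mathbf v^{k\leftarrow w}),\Lambda(\mathbf v,w)):w\in V\}\!\}.$$

Then $k$-FWL is $\mathrm{FWL}[\mathbf{atp}]$, and Spec $k$-FWL is $\mathrm{FWL}[\mathrm{Spec}(\mathbf{atp})]$. The usual initial color of $\mathbf v$ is determined by $\Lambda(\mathbf v,w)$ in both cases; for the second, use filters that ignore the last coordinate. The constant initialization therefore gives the same stable partition.

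The test $k$-LWL starts with atomic types of $k$-tuples and appends $\{\!\{\chi(\mathbf v^{i\leftarrow w}):w\sim v_i\}\!\}$ for each $i$. Let $\mathcal P^T(u,v)$ list each eigenvalue of $T$ with the $(u,v)$ entry of its eigenspace projector. The test $\mathrm{SI}^T$ $k$-OWL starts with $(\mathcal P^T(v_i,v_j))_{i<j}$ and appends $\{\!\{(\chi(\mathbf v^{i\leftarrow w}),\mathcal P^T(v_i,w)):w\in V\}\!\}$ for each $i$.

**GNN Expressiveness.** We identify a stable color with the sequence of colors over all rounds. A test distinguishes two graphs if their stable color multisets differ. The relations $\preceq$ and $\prec$ denote inclusion and strict inclusion of the sets of distinguished pairs.

**Fürer Pairs.** Let $F$ be connected with edge set $E\neq\emptyset$. Write $E(v)$ for the edges at $v$, and $+$ for symmetric difference. For $\sigma\subseteq E$, take the vertices $(v,\xi)$ with $\xi\subseteq E(v)$ of even size. Join $(u,\xi)$ to $(v,\eta)$ when $uv\in E\setminus(\xi+\eta+\sigma)$. The choices $\sigma=\emptyset$ and $|\sigma|=1$ give the *Fürer pair* $\Gamma^0(F),\Gamma^1(F)$. Both graphs are uncolored.

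## 4 Iterated Spectralization

The colors computed by Spec $k$-FWL are invariant signals, so they can be spectralized again.

**Definition 4.1.** Put $\Lambda_0=\mathbf{atp}$. For $d\ge1$, let $\mathrm{Spec}^d$ $k$-FWL be the test $\mathrm{FWL}[\mathrm{Spec}(\Lambda_{d-1})]$, let $\chi_d$ be its stable coloring, and set

$$\Lambda_d(\mathbf v,w)=\big(\mathrm{Spec}(\Lambda_{d-1})(\mathbf v,w),\ \chi_d(\mathbf v),\ \chi_d(\mathbf v^{1\leftarrow w}),\dots,\chi_d(\mathbf v^{k\leftarrow w})\big).$$

We call $d$ the *depth*. Depth one is Spec $k$-FWL, and depth zero means $k$-FWL.

**Theorem 4.2.** *Let $k\ge2$ and $T\in\{A,L,\widetilde L\}$.*

*(i) The depths form a strict hierarchy:*

$$k\text{-FWL}\prec\mathrm{Spec}\ k\text{-FWL}\prec\mathrm{Spec}^2\,k\text{-FWL}\prec\cdots\prec(k+1)\text{-LWL}.$$

*Moreover, $(k+1)$-LWL distinguishes two graphs if and only if some finite depth does.*

*(ii) $k\text{-LWL}\prec\mathrm{SI}^T\,k\text{-OWL}\prec k\text{-FWL}$.*

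One family witnesses every separation in part (i). Let $K_q\square P_m$ be the Cartesian product of a $q$-clique and an $m$-vertex path.

**Proposition 4.3.** *For $m\ge2$, $d\ge0$ and each $T$, the test $\mathrm{Spec}^d$ $k$-FWL distinguishes the Fürer pair of $K_q\square P_m$ if and only if $m\le2d+1$.*

These graphs have $(m-1)q2^q$ vertices, and their degrees are bounded in terms of $k$. For fixed $k$, matching $(k+1)$-LWL therefore requires depth linear in the graph order.

**Example 4.4.** The Fürer pair of $K_3\square P_4$ consists of two graphs on 72 vertices. It is distinguished by 3-LWL, but not by Spec 2-FWL with any of the three operators.

The gap persists when the input signals include substructure counts.

**Proposition 4.5.** *Append to $\Lambda_0$ the rooted homomorphism and subgraph counts of all patterns with at most $s$ vertices. If $d\ge1$ and $qm>2(s+qd)+q$, the resulting depth-$d$ test does not distinguish the Fürer pair of $K_q\square P_m$.*

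## 5 Homomorphism Expressivity

We now take $T=A$. A *template* $(R,X)$ is a multigraph $R$, possibly empty or with loops, together with a set $X$ of at most $q$ root vertices. We use four operations.

- **Forgetting** turns a root into an ordinary vertex.
- **Identification** merges two roots.
- **Gluing** takes the union of two edge-disjoint templates whose common vertices are roots of both, provided the union has at most $q$ roots.
- **Extension** attaches at most $q$ new pendant paths at the roots, with at least one path at each root. Length zero is allowed. The far ends of the paths form the new root set.

**Definition 5.1.** Let $\mathcal T_0$ consist of the templates in which every vertex is a root. For $d\ge1$, let $\mathcal T_d$ be generated from the extensions of members of $\mathcal T_{d-1}$ by forgetting, identification and gluing. Let $\mathcal F_{k,d}$ be the class of simple graphs $F$ with $(F,\emptyset)\in\mathcal T_d$.

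Paths of length zero give $\mathcal T_{d-1}\subseteq\mathcal T_d$.

**Theorem 5.2.** *For $k\ge2$ and $d\ge1$, the class $\mathcal F_{k,d}$ is minor-closed and is the homomorphism expressivity of $\mathrm{Spec}^d$ $k$-FWL. That is:*

*(i) Graphs $G,H$ are indistinguishable if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F_{k,d}$.*

*(ii) For each simple graph $F\notin\mathcal F_{k,d}$, some indistinguishable pair $G,H$ has $\hom(F,G)\ne\hom(F,H)$.*

Let $\mathrm{Spasm}(F)$ be the set of loop-free quotients of $F$, with parallel edges suppressed.

**Corollary 5.3.** *The test $\mathrm{Spec}^d$ $k$-FWL determines the number of subgraphs isomorphic to $F$ if and only if $\mathrm{Spasm}(F)\subseteq\mathcal F_{k,d}$. For $k=2$ and any $d\ge1$, it counts $\ell$-cycles if and only if $\ell\le9$.*

The corresponding threshold for 2-FWL is seven (Arvind et al., 2020).

## 6 Conclusion

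Repeated spectralization leads from $k$-FWL to $(k+1)$-LWL through infinitely many strict steps, for each of the three operators. For the adjacency matrix, each step adds exactly one layer of path extensions to the countable patterns.

## A Limitations and Discussions

Section 5 concerns the adjacency matrix only. Laplacian filters mix walks with degree weights, and we do not claim that the resulting tests have a homomorphism characterization. We also do not treat $k=1$, or determine the largest depth needed on graphs of a given order.

## B More Background Knowledge

### B.1 Refinement and Function Algebras

Fix graphs $G,H$ and consider real functions on $V(G)^q\sqcup V(H)^q$. An *algebra* is a vector space of such functions that contains the constants and is preserved by pointwise products and coordinate permutations. By interpolation on a finite set, it contains every real function of its members. It is *closed* if every $S_i$ preserves it. It is *balanced* if each member has the same sum over $V(G)^q$ and $V(H)^q$.

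Let $\mathcal A_0$ be the algebra generated by the equality and adjacency indicators, and let $\overline{\mathcal A}_0$ be the closed algebra it generates. For $d\ge1$, let $\mathcal A_d$ be the closed algebra generated by

$$T_1^{a_1}\cdots T_q^{a_q}f\qquad(f\in\mathcal A_{d-1},\ a_i\ge0).\tag{1}$$

**Lemma B.1.** *The algebra $\overline{\mathcal A}_0$ contains $\deg(v_1)$ and every $T^a(v_1,v_2)$. If it is balanced, then $G,H$ are cospectral for $T$. The graphs are indistinguishable by $k$-FWL exactly when $\overline{\mathcal A}_0$ is balanced, and at depth $d\ge1$ exactly when $\mathcal A_d$ is balanced.*

*Proof.* We have $\deg(v_1)=S_2A(v_1,v_2)$, and the entries of $T$ are functions of degrees, equality and adjacency. Since $q\ge3$, powers follow from $T^{a+1}(v_1,v_2)=S_3[T^a(v_1,v_3)T(v_3,v_2)]$. Balance gives equal orders and equal traces of all powers, hence equal spectra.

Suppose that the functions of a label $\Lambda$ form an algebra $\mathcal B$, generating the closed algebra $\overline{\mathcal B}$. Run $\mathrm{FWL}[\Lambda]$. The multiplicity of a message is $S_q$ applied to a product of indicators. By induction on the round, the functions of the color of $(v_1,\dots,v_k)$ lie in $\overline{\mathcal B}$, and this set of functions is preserved by permuting these $k$ coordinates.

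For the stable coloring $\chi$, the functions of $(\Lambda(\mathbf v,w),\chi(\mathbf v),(\chi(\mathbf v^{i\leftarrow w}))_i)$ therefore form an algebra between $\mathcal B$ and $\overline{\mathcal B}$. By stability, $S_q$ sends them to functions of $\chi(\mathbf v)$. Thus this algebra equals $\overline{\mathcal B}$, and it is balanced exactly when the color multisets agree.

Taking $\Lambda=\mathbf{atp}$ settles $k$-FWL. If the spectra differ, $k$-FWL and all its refinements distinguish the graphs, and $\mathcal A_d\supseteq\overline{\mathcal A}_0$ is unbalanced. If they agree, each filter coincides with a polynomial on the common eigenvalue tuples. Induction and the preceding paragraph then identify $\mathcal A_d$ with the functions of $\Lambda_d$. □

### B.2 Characters on Fürer Pairs

Fix a connected base graph $F$. For $J\subseteq E$, a vertex $w$ is *interior* if $E(w)\subseteq J$ and *exterior* if $E(w)\cap J=\emptyset$. The remaining vertices form the *boundary* $\partial J$. An interior vertex is never adjacent to an exterior one. Any Boolean combination of $J$ and $K$ has boundary in $\partial J\cup\partial K$. Checking each vertex also gives

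$$|\partial(J\cup K)|+|\partial(J\cap K)|\le|\partial J|+|\partial K|.\tag{2}$$

A *mode* consists of *positions* $z_1,\dots,z_r\in V(F)$, sets $\alpha_i\subseteq E(z_i)$, and a *carrier* $J\subseteq E$, such that

$$(J\cap E(w))+\sum_{i:z_i=w}\alpha_i\in\{\emptyset,E(w)\}\qquad\text{for all }w\in V(F).\tag{3}$$

In particular, $\partial J\subseteq\{z_1,\dots,z_r\}$. On the Fürer graph with twist $\sigma$, the mode defines the function

$$((v_i,\xi_i))_{i\le r}\longmapsto\mathbf 1[\mathbf v=\mathbf z]\,(-1)^{|\sigma\cap J|+\sum_i|\xi_i\cap\alpha_i|}.$$

We use four rules.

**(M1) Products.** The product of two modes in the same arguments is zero if their positions differ. Otherwise their carriers and their sets $\alpha_i$ add. An unused argument is introduced by summing over its position with $\alpha_i=\emptyset$.

**(M2) Atomic types.** Equality over $v$ is the average of the modes with positions $(v,v)$, sets $(\alpha,\alpha)$ and empty carrier, over $\alpha\subseteq E(v)$. Adjacency over $e=uv$ is the average of the two modes with positions $(u,v)$ and $\alpha_1=\alpha_2=J\in\{\emptyset,\{e\}\}$.

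**(M3) Sums.** Summing out argument $i$ gives zero unless $\alpha_i\in\{\emptyset,E(z_i)\}$, since these are the only sets orthogonal to all even subsets of $E(z_i)$. In that case it gives a positive multiple of a mode with the same carrier. After all arguments are summed, only carriers $\emptyset$ and $E$ survive. Hence *a combination of modes with carriers other than $E$ has equal sums on $\Gamma^0$ and $\Gamma^1$*.

**(M4) Walks.** By the preceding rules, $A_i$ sends a mode to a combination of modes of the following form. The position $z_i$ moves along an edge $e$ with a *mark* $\mu\in\{\emptyset,\{e\}\}$ satisfying $\alpha_i+\mu\in\{\emptyset,E(z_i)\}$. Then $\alpha_i$ becomes $\mu$ and $J$ becomes $J+\mu$. Thus $A_i^a$ produces walks whose consecutive marks at a vertex $w$ satisfy

$$\mu+\mu'\in\{\emptyset,E(w)\}.\tag{4}$$

If $\deg w\ge3$, this forces $\mu=\mu'$. The sum of the marks therefore has its boundary in the two ends of the walk, and every other vertex of degree at least three is exterior to it. If the first mark is empty, only the final vertex needs to be excepted. Walks in different coordinates are independent.

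A *positive kernel* is a matrix obtained from $A$ by giving the edges positive weights and adding a nonnegative diagonal, with all weights depending only on base vertices.

If $F$ has minimum degree at least two, then $(v,\xi)$ has degree $\sum_{u\sim v}2^{\deg u-2}$ in both graphs. In that case $T_i$ acts on a mode as a scalar plus a reweighted $A_i$, so (M4) applies to all three operators. Moreover, some affine function $M$ of $T$ is a positive kernel: take $M=A$ for adjacency, and $M=cI-T$ with large $c$ otherwise.

**Lemma B.2.** *Assign a positive kernel $M^{e}$ to each edge of a graph $R$. The weighted count $\sum_{\varphi:V(R)\to V(\Gamma)}\prod_{ab\in E(R)}M^{ab}(\varphi(a),\varphi(b))$ is at least as large on $\Gamma^0(F)$ as on $\Gamma^1(F)$. It is strictly larger if $R=F$.*

*Proof.* By (M1)–(M3), the count is $c_0+c_1(-1)^{|\sigma|}$, and every contribution to $c_1$ is nonnegative. If $R=F$, give each vertex its own position and choose the nonempty adjacency mode on every edge. Then $\alpha_v=E(v)$ for all $v$ and $J=E$, so $c_1>0$. □

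## C Proofs for Section 4

### C.1 Proof of Propositions 4.3 and 4.5

Let $F=K_q\square P_m$, which has minimum degree $q\ge3$. Call its $q$ copies of $P_m$ *rows*. Let $X\subseteq V(F)$ with $|X|\le q$. If $X$ misses a row, then $F-X$ is connected. Otherwise $X$ meets each row once, and every other vertex reaches the first or last clique along its row. Hence $F-X$ has at most two components, and only one if $|X|<q$.

Let $\mathcal N_t$ be the span of the modes in $q$ arguments whose carriers have at most $t$ interior vertices.

**Lemma C.1.** *If $t\ge0$ and $qm>2t+q$, then $\mathcal N_t$ is a closed algebra containing $\mathcal A_0$. If also $t\ge q$, every $T_1^{a_1}\cdots T_q^{a_q}$ maps $\mathcal N_{t-q}$ into $\mathcal N_t$.*

*Proof.* We first show that it suffices to count interior vertices outside the position set $X$. If there are at most $t$ of these, some vertex outside $X$ is exterior. If $X$ contained an interior vertex, then $|\partial J|<q$ and $F-\partial J$ would be disconnected, which is impossible.

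Consider two generating modes of $\mathcal N_t$ with the same positions and with carriers $J,J'$. Their interior vertices outside $X$ form unions of components of $F-X$. One component has more than $t$ vertices. Each union is therefore empty or is the single other component. The symmetric difference of the two unions has at most $t$ vertices, and it is the interior of $J+J'$ outside $X$. This proves closure under products. Sums and permutations preserve carriers, and the carriers in (M2) have no interior vertex.

Finally, by (M4), filtering changes a carrier only at the old and new positions. Outside the new positions it creates at most $q$ interior vertices. □

*Proof of Proposition 4.5.* Rooted subgraph counts are linear combinations of rooted homomorphism counts of quotients. Expand a homomorphism count by (M1)–(M3). Every edge of a resulting carrier joins positions of pattern vertices, so the count lies in $\mathcal N_s$. Lemma B.1 holds with the same proof when $\mathcal A_0$ is enlarged by these counts. Lemma C.1 gives $\mathcal A_j\subseteq\mathcal N_{s+qj}$ for $j\le d$. Since $E$ has $qm>s+qd$ interior vertices, (M3) shows that $\mathcal A_d$ is balanced. □

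*Proof of Proposition 4.3.* If $m\ge2d+2$, use the same argument with $s=0$. For $d=0$, use $\overline{\mathcal A}_0\subseteq\mathcal N_0$.

Suppose $m\le2d+1$, and let $M$ be a positive kernel that is affine in $T$. Define

$$f_0=\prod_{i<j}A(v_i,v_j),\qquad f_{j+1}=f_0\cdot M_1\cdots M_qf_j.$$

Then $f_j\in\mathcal A_j$. Choose $0\le a,b\le d$ with $a+b=m-1$. Since $f_0^2=f_0$, the sum of $f_af_b$ over all tuples is a weighted count of $F$, with kernel $A$ on clique edges and $M$ on row edges. By Lemma B.2, $\mathcal A_d$ is unbalanced. □

### C.2 Proof of Theorem 4.2(i)

Let $\mathcal A_\infty=\bigcup_d\mathcal A_d$. A closed algebra containing $\mathcal A_0$ contains all functions of the degrees. The definitions of $L,\widetilde L$ and the identities $A=D-L=D-D^{1/2}\widetilde LD^{1/2}$ show that it is preserved by $T_i$ exactly when it is preserved by $A_i$. Thus $\mathcal A_\infty$ is the smallest closed algebra that contains $\mathcal A_0$ and is preserved by all $A_i$.

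Each message multiplicity of $q$-LWL is $A_i$ applied to a color indicator. By induction, all its color indicators lie in $\mathcal A_\infty$. Hence any pair distinguished by $q$-LWL is distinguished at some depth.

For the converse, call a rooted tree decomposition with multiset bags *strong* if:

- bags at even depth have size $q$;
- each node at odd depth has exactly one child, and its bag has size $q+1$ and contains both neighboring bags.

Two graphs are indistinguishable by $q$-LWL exactly when they have equal homomorphism counts from all graphs with a strong decomposition (Zhang et al., 2024, Theorem E.5).

Let $\mathcal H$ be the span of the rooted homomorphism counts of graphs with roots $r_1,\dots,r_q$, possibly repeated, that have a strong decomposition with root bag $B=\{\!\{r_1,\dots,r_q\}\!\}$. Decompositions with one bag give $\mathcal A_0\subseteq\mathcal H$.

For a product, identify equally indexed roots and merge the two root nodes, as in Anonymous (2026, Lemma D.10). All identified vertices occur in the root bag, so the result is again strong. Loops give the zero function, and parallel edges can be suppressed.

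For $S_i$, replace the root $r_i$ by a new vertex $r$, keeping $r_i$ in the graph. Prepend the two bags $B-r_i+r$ and $B+r$, in multiset notation. For $A_i$, also add the edge $rr_i$. Hence $\mathcal A_\infty\subseteq\mathcal H$. If $q$-LWL does not distinguish the graphs, then $\mathcal H$ is balanced, and so is every $\mathcal A_d$.

The depths are nested because their algebras are. Proposition 4.3 with $m=2d+2$ separates depth $d$ from depth $d+1$, and therefore from $q$-LWL. □

### C.3 Proof of Theorem 4.2(ii)

Let $\mathcal K$ be the algebra of pair functions generated pointwise by the entries of $T^a$, $a\ge0$. Let $\mathcal S$ be the smallest algebra on $k$-tuples that contains $p(v_i,v_j)$ for $i\neq j$ and is preserved by

$$f\longmapsto\sum_wp(v_i,w)f(\mathbf v^{i\leftarrow w}),\tag{5}$$

for all $p\in\mathcal K$ and all $i$. Its members are functions of the stable SI colors. For cospectral graphs, $\mathcal K$ consists of all functions of $\mathcal P^T$, so induction on the round shows that $\mathcal S$ contains every color indicator. As in Lemma B.1, balance of $\mathcal S$ implies cospectrality. Thus SI indistinguishability is equivalent to balance of $\mathcal S$.

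The test $k$-LWL has the same description, with $p\in\{I,A\}$ initially and $p=A$ in (5). Since $A(u,v)=\mathbf 1[u\ne v,\ T(u,v)\ne0]$ lies in $\mathcal K$, we have $k\text{-LWL}\preceq\mathrm{SI}^T\,k\text{-OWL}$. Lemma B.1 gives $\mathcal S\subseteq\overline{\mathcal A}_0$, with the last coordinate unused. This proves the other non-strict comparison.

Both separations rest on one lemma.

**Lemma C.2.** *Let $F$ be connected, with minimum degree at least two and a $(k+1)$-clique $C$. Suppose that any two vertices of $C$ have a common neighbor outside $C$. Then $k$-LWL does not distinguish the Fürer pair of $F$. If these neighbors can be chosen of degree at least three, neither does $\mathrm{SI}^T$ $k$-OWL.*

*Proof.* Expand an allowed function $p$ into modes, and consider one with positions $(u,w)$ and carrier $P$. For LWL, $P\subseteq\{uw\}$. For SI, (M4) and (M1) show that every vertex of degree at least three outside $\{u,w\}$ is exterior to $P$. In both cases, all vertices of $C$ and all chosen neighbors are exterior to $P$, except possibly $u$ and $w$.

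Call $J$ *light* if some vertex of $C$ is exterior to it. Since $C$ is a clique, every vertex of $C\setminus\partial J$ is then exterior. We show that all functions in the relevant algebra are combinations of modes with light carriers.

The carriers $P$ are light because $|C|\ge3$. For a product of modes on $k$ positions, a vertex of $C$ outside those positions is exterior to both carriers.

A term of (5) has carrier $J+P$. Here $J$ is light with positions $\mathbf z^{i\leftarrow w}$, and $P$ has positions $(z_i,w)$. If the term survives the sum, then $\partial(J+P)\subseteq\{z_1,\dots,z_k\}$. Any vertex of $C$ outside $\{z_1,\dots,z_k,w\}$ is exterior to both $J$ and $P$.

If there is no such vertex, these $k+1$ positions are exactly $C$. Then $z_i$ is exterior to $J$. The chosen common neighbor $y$ of $z_i$ and $w$ is not in $\partial J$, so it is also exterior to $J$. It is exterior to $P$ as well, so $yw\notin J+P$. As $w\notin\partial(J+P)$, the vertex $w$ is exterior to $J+P$.

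Since $E$ is not light, (M3) completes the proof. □

Following Anonymous (2026), let $F_k$ be a $(k+1)$-clique with a new path of length two added between each pair of its vertices. By Lemma C.2, $k$-LWL fails on its Fürer pair. Take a positive kernel $M$ affine in $T$, and put $p(u,v)=M(u,v)\,(M^2)(u,v)\in\mathcal K$. The function

$$\prod_{i<j}p(v_i,v_j)\cdot\sum_wp(v_1,w)\prod_{j=2}^kp(w,v_j)$$

lies in $\mathcal S$, and its total sum is a weighted count of $F_k$. By Lemma B.2, SI distinguishes the pair.

Now attach a pendant triangle at each vertex of $F_k$ outside the clique. The resulting graph $F_k'$ has treewidth $k$, and Lemma C.2 shows that SI fails on its Fürer pair. The counts $\hom(F_k',\cdot)$ differ by Lemma B.2. Since $k$-FWL determines homomorphism counts from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018), it distinguishes the pair. □

## D Proofs for Section 5

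### D.1 Minor Closure and Proof of Theorem 5.2(i)

**Lemma D.1.** *Each $\mathcal T_d$ is closed under deleting an edge, deleting an isolated vertex, and contracting a non-loop edge. A contracted vertex is a root if either end was.*

*Proof.* This is clear for $d=0$. Use induction on $d$, and then on the construction of the template.

If the last step is forgetting or identification, perform the operation before that step, and omit the step if it has become unnecessary. If it is gluing, perform the operation in each factor containing the edge or vertex. When both ends of a contracted edge also belong to the other factor, identify them there.

Suppose the template is an extension of $R\in\mathcal T_{d-1}$. Operations within $R$ are covered by induction; for a deleted isolated root, also drop its paths of length zero. Contracting an edge of an added path shortens that path. To delete such an edge, end the path just before it, and forget the new end unless it is also the end of another path. At most $q-1$ roots remain. Now glue on the detached part, which is a path rooted at one end and hence lies in $\mathcal T_1$. □

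*Proof of Theorem 5.2(i).* Label a template by assigning disjoint nonempty sets of coordinates to its roots. Its counting function counts the homomorphisms that send each root to $v_i$ for all its coordinates $i$. Let $\mathcal H_d$ be the span of these functions over $\mathcal T_d$. Giving an unused coordinate its own isolated root does not change the function.

We prove $\mathcal H_d=\mathcal A_d$ by induction. For $d=0$, both are spanned by products of equalities and adjacencies.

When all coordinates are used, (1) attaches a path of length $a_i$ at the root carrying coordinate $i$. This is an extension. A product is obtained by identifying roots in each factor until both induce the same partition of coordinates, and then gluing. The operator $S_i$ removes coordinate $i$ from its root, and forgets the root if no coordinate remains. Hence $\mathcal A_d\subseteq\mathcal H_d$.

Conversely, labelings of one template are converted into each other by sums, permutations and multiplication by equality indicators. An extension is realized by (1), after labeling each old root with the indices of its paths. Forgetting is a sum, gluing is a product, and identification is multiplication by an equality indicator. Hence $\mathcal H_d\subseteq\mathcal A_d$.

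The total sum of a counting function of $R$ is $\hom(R,G)$ times a power of $|V(G)|$. Loops make it zero, and parallel edges can be deleted by Lemma D.1. Since $K_1\in\mathcal F_{k,d}$, the claim follows from Lemma B.1. □

### D.2 Unions of Small Edge Sets

Fix a connected simple graph $F$ with an edge. Let $F[J]$ be the subgraph formed by $J\subseteq E$ and its set of endpoints $V(J)$. For $d\ge1$, call $J$ *$d$-constructible* if $(F[J],\partial J)\in\mathcal T_d$. Call it *$d$-small* if it is contained in a $d$-constructible set. Thus $E$ is $d$-small exactly when $F\in\mathcal F_{k,d}$. We will show that $\mathcal A_d$ needs only $d$-small carriers.

**Lemma D.2.** *If $J$ is $d$-small but not $d$-constructible, some $d$-constructible $K\supseteq J$ has $|\partial K|<|\partial J|$.*

*Proof.* Take a $d$-constructible $K^*\supseteq J$. It suffices to show that every $K$ minimizing $|\partial K|$ subject to $J\subseteq K\subseteq K^*$ is $d$-constructible.

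Let a vertex set $Y$ meet every $\partial K$–$\partial K^*$ path in the graph $(V(F),K^*\setminus K)$. Let $U$ be the set reachable there from $\partial K\setminus Y$ while avoiding $Y$. Add to $K$ all edges of $K^*$ meeting $U$, obtaining $K'$. A vertex of $\partial K'\setminus Y$ would lie in $U$ and meet an edge outside $K^*$, contrary to the choice of $Y$. So $\partial K'\subseteq Y$, and minimality gives $|Y|\ge|\partial K|$.

By Menger's theorem, this graph contains $|\partial K|$ disjoint paths from $\partial K$ to $\partial K^*$, possibly of length zero. They meet $V(K)$ only in their first vertices. In $(F[K^*],\partial K^*)$, contract these paths, delete the other edges outside $K$, and delete isolated vertices. Since $\partial K^*\cap V(K)\subseteq\partial K$, the result is $(F[K],\partial K)$. Apply Lemma D.1. □

**Lemma D.3.** *If $J,J'$ are $d$-small and $|\partial J\cup\partial J'|\le q$, then $J\cup J'$ is $d$-small. Hence so is $J+J'$.*

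*Proof.* Among disjoint $d$-small sets $J_1,J_2$ whose union contains $J\cup J'$, minimize $|\partial J_1\cup\partial J_2|$. The pair $J,J'\setminus J$ shows that the minimum is at most $q$.

Suppose $J_1$ is not $d$-constructible, and take $K\supseteq J_1$ from Lemma D.2. A vertex of $\partial(J_2\setminus K)\setminus\partial K$ is exterior to $K$, so it lies in $\partial J_2\setminus\partial J_1$. Therefore

$$|\partial K\cup\partial(J_2\setminus K)|\le|\partial K|+|\partial J_2\setminus\partial J_1|<|\partial J_1\cup\partial J_2|,$$

contradicting minimality. By symmetry, both sets are $d$-constructible. Their common vertices lie in both boundaries. Gluing and forgetting show that $J_1\cup J_2$ is $d$-constructible. □

For a nonempty vertex set $X$, an *$X$-bridge* is either a single edge inside $X$ or the set of all edges meeting one component of $F-X$. An edge set has boundary in $X$ exactly when it is a union of $X$-bridges.

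Call a bridge *thin* if it is a single edge or all vertices of its component have degree at most two in $F$. A thin bridge is a path with boundary in its ends, or a cycle with at most one boundary vertex. Extending a single vertex, then identifying and forgetting roots, shows that it is 1-constructible.

### D.3 The Effect of One Filter

**Lemma D.4.** *Let $d\ge0$, and consider a mode with positions $z_1,\dots,z_q$ and carrier $J$. If $d=0$, assume $V(J)\subseteq\{z_1,\dots,z_q\}$. If $d\ge1$, assume $J$ is $d$-small. Then every carrier $J'$ obtained from this mode by the walks of (M4) is $(d+1)$-small.*

*Proof.* Let walk $i$ end at $x_i$, and put $X=\{x_1,\dots,x_q\}$.

*Step 1: remove empty marks.* Cut each walk just before its first empty mark, if it has one. Let $R_i$ be the sum of the marks of the removed part. By (M4), $R_i$ is a union of thin $\{x_i\}$-bridges, so it is 1-small by Lemma D.3. The shortened walks give the carrier $J''=J'+\sum_iR_i$. All these sets have boundary in $X$. By Lemma D.3, it suffices to treat $J''$.

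We may therefore assume that all marks are nonempty, and again write $x_i$, $X$ and $J'$ for the resulting data. We use induction on the total length of the walks. At length zero we have $J'=J$, and the claim is clear.

*Step 2: simplify the ends.* Suppose $|X|<q$. Remove the last edge $e=x'x_i$ of a nontrivial walk. The resulting carrier $J'+\{e\}$ is $(d+1)$-small by induction. Both it and $\{e\}$ have boundary in $X\cup\{x'\}$, so Lemma D.3 applies. Hence we may assume that the $x_i$ are distinct.

Suppose $d\ge1$ and a nontrivial walk $i$ ends at a leaf. By (M4), the sum $P$ of its marks is a union of thin $\{z_i\}$-bridges. By Lemma D.3, $J+P$ is $d$-small. Apply induction to the mode reached by this walk, with the remaining walks. Hence, for $d\ge1$, we may assume that no nontrivial walk ends at a leaf.

*Step 3: locate the walks within a bridge.* By Lemma D.3, it suffices to show that each $X$-bridge $B\subseteq J'$ is $(d+1)$-small. We may assume that $B$ is not thin. Let $U$ be its component.

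Traverse the walks backwards. Call $x$ an *entry* if a reversed walk leaves $x$ along an edge $e\in B$, either as its first step or directly after a step outside $B$. Then $x\in X$.

We claim that $e$ is the only edge of $B$ at $x$. In the first case, the ends are distinct, so (3) gives $(J'\cap E(x))+\{e\}\in\{\emptyset,E(x)\}$. Since $e\in J'$, this forces $J'\cap E(x)=\{e\}$. In the second case, (4) shows that $E(x)$ consists of $e$ and the preceding edge. If $d\ge1$, then $x$ is not a leaf in either case, so $x\in\partial B$.

From an entry $x$, follow $e$ and continue through degree-two vertices of $U$. This reaches a vertex $y_x\in U$ of degree at least three, since otherwise it would exhaust $U$ and $B$ would be thin. Call the resulting path $Q_x$. Paths from distinct entries can share only their last vertices.

By (4), a walk reaching $y_x$ along $Q_x$ stops or turns back. Every step in $B$ therefore lies on some $Q_x$. Thus $J$ and $J'$ agree on the rest of $B$, and

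$$B_0:=B\setminus\bigcup_xE(Q_x)\subseteq J.$$

*Step 4: the cases $d=0$ and $B_0=\emptyset$.* Let $Y$ consist of the vertices $y_x$ and the vertices of $X\cap V(B)$ that are not entries. If $d=0$, each vertex of $V(B_0)\cap U$ is some $z_i$. It lies on a nontrivial walk, hence on some $Q_x$, and so it equals $y_x$. Thus $V(B_0)\subseteq Y$, which also holds when $B_0=\emptyset$.

The graph $(Y,B_0)$ with every vertex a root belongs to $\mathcal T_0$. Extend it by the paths $Q_x$, and by paths of length zero at the vertices of $Y\cap X$. This uses $|X\cap V(B)|\le q$ paths and gives $(F[B],X\cap V(B))$. After forgetting, $B$ is 1-constructible.

*Step 5: the remaining case.* Let $d\ge1$ and $B_0\ne\emptyset$. Every $y_x$ meets $B_0$, since otherwise the paths ending at $y_x$ would form all of $B$. Hence

$$\partial B_0=\{y_x:x\text{ is an entry}\}\cup\{x\in\partial B:x\text{ is not an entry}\}.$$

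If $B_0$ is $d$-constructible, then $(F[B],\partial B)$ is an extension of $(F[B_0],\partial B_0)$, and we are done.

Otherwise Lemma D.2 gives a $d$-constructible $K\supseteq B_0$ with $|\partial K|<|\partial B_0|$. Add the edges of the paths $Q_x$ to $B_0$ one at a time, moving away from $y_x$. This gives $B_0\subset B_1\subset\dots\subset B_t=B$. Each path contributes at most its current tip to the boundary, so $|\partial B_j|\le|\partial B|\le q$.

Every $K'$ with $B_0\subseteq K'\subseteq B$ has $|\partial K'|\ge|\partial B_0|$. To see this, choose one path $Q_x$ for each distinct vertex $y_x$. These paths are disjoint. Each contains a vertex of $\partial K'$, because $y_x$ meets $K'$ and $x$ meets an edge outside $K'$. The vertices of $\partial B$ that are not entries also lie in $\partial K'$.

Apply this to $K'=K\cap B_j$. By (2),

$$|\partial(K\cup B_j)|\le|\partial K|+q-|\partial B_0|\le q-1.$$

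The next edge either belongs to $K$ or has an end in $\partial(K\cup B_j)$. In the latter case, it and $K\cup B_j$ have at most $q$ boundary vertices together. Starting from $K\cup B_0=K$, Lemma D.3 shows that every $K\cup B_j$ is $d$-small. In particular, so is $B$. □

### D.4 Proof of Theorem 5.2(ii) and Corollary 5.3

*Proof of Theorem 5.2(ii).* First let $F\notin\mathcal F_{k,d}$ be connected. It has an edge, so its Fürer pair is defined. By (M1), (M3) and Lemma D.3, the modes with $j$-small carriers span a closed algebra for each $j\ge1$. The modes arising from $\mathcal A_0$ satisfy the depth-zero hypothesis of Lemma D.4. Induction with that lemma shows that this closed algebra contains $\mathcal A_j$.

Since $E$ is not $d$-small, $\mathcal A_d$ is balanced by (M3). The pair is therefore indistinguishable, while Lemma B.2 gives $\hom(F,\Gamma^0)>\hom(F,\Gamma^1)$.

The class $\mathcal F_{k,d}$ is closed under disjoint unions by gluing, and under minors by Lemma D.1. A general $F$ outside it thus has a component $F_1$ outside it. Put $G=\Gamma^0(F_1)\sqcup F$ and $H=\Gamma^1(F_1)\sqcup F$. Counts from connected patterns add over disjoint unions of targets, so part (i) shows that $G,H$ are indistinguishable. By Lemma B.2, each component $F'$ of $F$ satisfies $\hom(F',G)\ge\hom(F',H)>0$. The first inequality is strict for $F'=F_1$. Multiplying over the components gives $\hom(F,G)>\hom(F,H)$. □

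*Proof of Corollary 5.3.* The subgraph count of $F$ is a linear combination of the homomorphism counts from $\mathrm{Spasm}(F)$, with all coefficients nonzero (Curticapean et al., 2017). If homomorphism indistinguishability over a class determines such a combination over pairwise non-isomorphic graphs, it determines each term (Seppelt, 2024, Lemma 6). Theorem 5.2 now gives the first claim.

Every template in $\mathcal T_d$ has a tree decomposition of width at most $q$ with all roots in one bag. Forgetting and identification preserve this property. Gluing adds one bag, and an extension advances along its paths one edge at a time. For $\ell\ge10$, an Euler tour shows that $\mathrm{Spasm}(C_\ell)$ contains a subdivision of $K_5$. This has treewidth four and so lies outside $\mathcal F_{2,d}$.

Let $\ell\le9$ and $R\in\mathrm{Spasm}(C_\ell)$. If $R$ has treewidth at most two, gluing and forgetting along a tree decomposition give $R\in\mathcal F_{2,1}$.

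Otherwise $R$ contains a subdivision of $K_4$. Before parallel edges are suppressed, the degrees of the quotient are positive and even, and their sum is at most 18. Four of them are at least four. There is therefore at most one further vertex, and it has degree two. So $R$ is a subgraph of $K_4$ with a path of length two added between two vertices. That graph is obtained by gluing a triangle, a three-leaf star rooted at its leaves, and a path rooted at its ends. Hence $R\in\mathcal F_{2,1}\subseteq\mathcal F_{2,d}$. □
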